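\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{de}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\pr}{\operatorname{\mathbf{Pr}}}

\title{On the List Size of Arbitrary Sum-Rank Metric Codes\\ with Many Large Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how far the list size $O(1/\epsilon)$ of random sum-rank metric codes at capacity gap $\epsilon$ can be reduced by other codes. We consider $\ell$ blocks of size $m\times\eta$ over any finite field. The ratio $b=\eta/m\le1$, the error fraction $\rho$ and the gap $\epsilon$ are fixed, and $\eta$ and $\ell$ are sufficiently large. For every $\rho\in(0,1)$ we prove that a code with fixed list size $L$, linear or not, reaches at most a fraction $1-\rho^{2L}+o(1)$ of the list-decoding capacity. Hence every code needs list size $\Omega(\log(1/\epsilon))$, whereas the list size forced by the generalized Singleton bound stays bounded as $\epsilon\to0$. For $\rho\ge2/3$ and $b\le1/2$ we sharpen our bound to $\Omega(\sigma^{-1}\log(1+\sigma/\epsilon))$, where $\sigma=b(1-\rho)^2$ and the constant is absolute. For these $\rho$ and $b$, the order $1/\epsilon$ is therefore optimal among all codes whenever $\epsilon\ge\sigma$. The sharpened bound holds even if the encoder receives noiseless feedback after each block, and we show that feedback codes attain it up to an absolute constant for every $\epsilon$. Without feedback, the optimal order as $\epsilon\to0$ remains open.
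\end{abstract}

\section{Introduction}
A \textit{list decoder} \cite{Eli57,Woz58} may answer with up to $L$ candidates for the transmitted codeword. For a given \textit{error fraction} $\rho$, longer lists permit higher \textit{code rates}, up to a limit called the \textit{list-decoding capacity}. A basic question is how large $L$ must be for the rate to come within $\epsilon$ of this limit.

In the sum-rank metric, which arises in multishot network coding \cite{NU10}, a word consists of $\ell$ matrices of size $m\times\eta$, and its weight is the sum of their ranks. Liu, Baumeister and Wachter-Zeh \cite{LBW25} studied the regime in which $m$, $\eta$ and $\ell$ all grow. For $b=\eta/m\le1$ they showed that the capacity is
\[
R^*:=1-\kappa_b(\rho)=(1-\rho)(1-b\rho),
\]
and that random codes of rate $R^*-\epsilon$ have list size $O(1/\epsilon)$. This leaves open whether a carefully designed code can do much better, and even whether one fixed list size suffices for all $\epsilon$. In this paper, we prove lower bounds on the list size that apply to every code in this regime.

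\subsection{Related Works}
We group the closest earlier results by setting.
\begin{enumerate}
\item Hamming metric codes. Over a fixed alphabet, every code at capacity gap $\epsilon$ needs list size $\Omega(\log(1/\epsilon))$. This is due to Blinovsky \cite{Bli86}, and Guruswami and Narayanan \cite{GN14} gave a simpler proof. These results concern a fixed alphabet and do not cover growing blocks measured by rank. Closing the gap to the upper bound $O(1/\epsilon)$ is a long-standing problem. For the stronger notion of average-radius list-decodability, Zhang and Shangguan \cite{ZS26} recently proved the optimal bound $\Omega(1/\epsilon)$.

\item Rank and sum-rank metric codes. List size $O(1/\epsilon)$ is achieved by random general \cite{Din15} and random $\F$-linear \cite{GR18} rank metric codes, and \cite{LBW25} states both results for the sum-rank metric. Large lists are known for particular families, such as linearized Reed--Solomon codes \cite{PR21}. For arbitrary codes, Chen \cite{Che21,Che23} bounds the code size by $L$ times the size of a covering code. For fixed $L$ this excludes no rate below $R^*$. The strongest earlier bound below capacity that we know of is the generalized Singleton bound $R\le1-\frac{L+1}{L}\rho+o(1)$ of Shangguan and Tamo \cite{ST20}. It applies because the sum-rank distance is at most the number of differing columns (cf.\ \cite{GXYZ24}). Asymptotically it gives
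\begin{equation}\label{eq:singleton}
L\ge\frac{\rho}{\epsilon+b\rho(1-\rho)}.
\end{equation}
The right-hand side never exceeds $1/(b(1-\rho))$, however small $\epsilon$ is.

\item Codes with feedback. Correction of adversarial errors with noiseless feedback goes back to Berlekamp \cite{Ber64}. List decoding of binary feedback codes was studied by Shayevitz \cite{Sha09} and by Gupta and Zhang \cite{GZ25}. We know of no corresponding result for the sum-rank metric.
\end{enumerate}

\subsection{Contributions and Organization}
Fix $\rho\in(0,1)$, $b\in(0,1]$ and $\epsilon\in(0,R^*)$, and define
\[
\sigma:=b(1-\rho)^2,\qquad \Phi:=\frac1\sigma\ln\Big(1+\frac\sigma\epsilon\Big).
\]
The quantity $\Phi$ has order $1/\epsilon$ for $\epsilon\ge\sigma$ and grows logarithmically as $\epsilon\to0$. For sufficiently large $\eta$ and $\ell$, and for rate at least $R^*-\epsilon$, we prove the following.
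\begin{enumerate}
\item For every $\rho$ and $b$, every code has list size at least $\ln(R^*/\epsilon)/(2\ln(1/\rho))$ (Theorem \ref{th:1}). In particular, no fixed list size achieves the capacity.
\item For $\rho>1/2$, every code has list size at least $c_\rho(1-b\rho)\Phi$, even with feedback (Theorem \ref{th:2}). Here $c_\rho>0$ depends only on $\rho$, and $c_\rho\ge1/400$ for $\rho\ge2/3$. For example, let $b=1/2$, $\epsilon=\sigma$ and $\rho\to1$. Then our bound has the optimal order $1/\epsilon$, while \eqref{eq:singleton} has order $1/\sqrt\epsilon$.
\item For every $\rho$ and $b$, there are feedback codes with list size at most $18\Phi$ (Theorem \ref{th:3}). Thus feedback improves the list size of \cite{LBW25} exponentially as $\epsilon\to0$.
\end{enumerate}

Both lower bounds build a bad received word in stages of geometrically decreasing length. Each stage puts new codewords on the list for good. At the same time it keeps a pool of other codewords close to the received word, and this pool is essentially as large as the one an unconstrained choice would guarantee. The remaining blocks therefore carry a shorter instance of the same problem.

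Several ingredients have precedents. Centers that are very close to one codeword and moderately close to many others are used in \cite{GN14,ZS26}. Sharing out coordinates among a few codewords is the idea behind the generalized Singleton bound \cite{ST20}. Keeping many candidates alive before steering towards one of them is familiar from \cite{Ber64} and from the babble-and-push attack \cite{DJLS13}. Our feedback codes follow Ahlswede's principle of repeated list reduction \cite{Ahl73}. The new tool is Lemma \ref{lem:3}, which shows that the pool survives when many columns of each received block are prescribed.

Section \ref{sec:2} fixes the notation, and Section \ref{sec:3} develops this tool. The proofs for both sections are in the Appendix. Section \ref{sec:4} contains the three theorems, and Section \ref{sec:5} lists open questions. Our proofs do not rely on the results of \cite{LBW25}.

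\section{Preliminaries}\label{sec:2}
Let $q$ be a prime power, let $\eta\le m$, and put $\cm:=\F^{m\times\eta}$ and $n:=\eta\ell$. Elements of $\cm$ are called \textit{blocks}. Kernels of matrices are right kernels.

\begin{de}[Agreement, List-Decodability]
The \textit{agreement} of $\bm X,\bm Y\in\cm^s$ is
\[
\agr(\bm X,\bm Y):=\sum_{i=1}^s\dim\ker(X_i-Y_i).
\]
Their sum-rank distance is $\eta s-\agr(\bm X,\bm Y)$. A \textit{code} is a non-empty set $\cc\subseteq\cm^\ell$, and its rate is $\log_q|\cc|/(mn)$. It is $(\rho,L)$-\textit{list-decodable} if every $\bm Y\in\cm^\ell$ has agreement at least $(1-\rho)n$ with at most $L$ codewords.
\end{de}

\begin{de}[Feedback Code]
A \textit{feedback code} consists of a finite non-empty message set $\ca$ and maps $f_i:\ca\times\cm^{i-1}\to\cm$ for $1\le i\le\ell$. Its rate is $\log_q|\ca|/(mn)$. Given a received word $\bm Y\in\cm^\ell$, the word of a message $\mu$ has blocks $f_i(\mu,Y_1,\ldots,Y_{i-1})$. The \textit{list} of $\bm Y$ consists of the messages whose words have agreement at least $(1-\rho)n$ with $\bm Y$. The feedback code is $(\rho,L)$-\textit{list-decodable} if every list has size at most $L$.
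\end{de}

Every code is a feedback code whose maps ignore the received blocks.

In asymptotic statements, $\rho$, $b=\eta/m$ and $\epsilon$ are fixed, and $o(1)$ refers to $\min\{\eta,\ell\}\to\infty$. All estimates are uniform in $q$, and no relation between $\eta$ and $\ell$ is assumed. Throughout, we write
\[
\gamma:=1-\rho,\qquad r:=\lfloor\rho\eta\rfloor,\qquad a:=\eta-r,\qquad h:=a(m-r).
\]
Thus $a\ge\gamma\eta$, $a/\eta\to\gamma$ and $h/(m\eta)\to R^*$. Since $b\le1$, we also have $\sigma\le R^*$.

We need two standard estimates.

\begin{lemma}\label{lem:1}
Let $0\le d\le\eta'\le m'$, and let $X\in\F^{m'\times\eta'}$ be uniformly random. Then
\[
\tfrac14\,q^{-d(m'-\eta'+d)}\le\pr[\dim\ker X=d]\le4\,q^{-d(m'-\eta'+d)}.
\]
\end{lemma}

\begin{lemma}\label{lem:2}
Define $\psi(x):=x(1-b+bx)$. Let $\bm Y\in\cm^s$ be fixed and let $\bm X\in\cm^s$ be uniformly random. Then for all $x\in[0,1]$,
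\[
\pr[\agr(\bm X,\bm Y)=x\eta s]\le(4\eta+4)^s\,q^{-\psi(x)m\eta s}.
\]
\end{lemma}

\section{Completions of Blocks and Their Properties}\label{sec:3}
By Lemma \ref{lem:1}, a uniformly random block has agreement $a$ with a given block with probability about $q^{-h}$. We now ask what remains of this probability when the first $r+k$ columns of the random block are prescribed. The next lemma bounds it from below by a collision probability.

\begin{lemma}[Completion Lemma]\label{lem:3}
Let $k$ be an integer with $0\le k\le h/m$, and let $D\in\F^{m\times(r+k)}$. Let $Z\in\F^{m\times(a-k)}$ be uniformly random, and let $\cu$ be a uniformly random $k$-dimensional subspace of $\F^{r+k}$. Then
\[
\pr[\rk(D\mid Z)\le r]\ \ge\ \tfrac14\,q^{mk-h}\,\pr[\cu\subseteq\ker D].
\]
\end{lemma}

The case $k=0$ says that $r$ columns can be prescribed arbitrarily.

\begin{cor}\label{cor:1}
Let $(X_\mu)_{\mu\in\ca}$ be a finite family of blocks and let $P\in\F^{m\times r}$. There is a block $Y$ whose first $r$ columns are $P$ such that $\agr(X_\mu,Y)\ge a$ for at least $|\ca|/(4q^h)$ indices $\mu$.
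\end{cor}

Applying Corollary \ref{cor:1} in every block shows that a $(\rho,L)$-list-decodable feedback code has at most $L(4q^h)^\ell$ messages. Hence feedback does not increase the capacity.

Copying $r$ columns from a codeword gives it agreement $r$, which is an advantage only if $r>a$. To treat $\rho\le1/2$ we must prescribe more columns. This is possible when they are copied from a suitable member of the family.

\begin{lemma}[Peeling Lemma]\label{lem:4}
Put $w:=r+\lfloor h/m\rfloor$. Let $s\ge0$, and let $(\bm X_\mu)_{\mu\in\ca}$ be a finite family in $\cm^s$ with $|\ca|\ge2q^{hs}$. Then there are $\bm Y\in\cm^s$, $\mu\in\ca$ and $\ca'\subseteq\ca\setminus\{\mu\}$ such that:
\begin{enumerate}
\item $\agr(\bm X_\mu,\bm Y)\ge ws$;
\item $\agr(\bm X_{\mu'},\bm Y)\ge as$ for all $\mu'\in\ca'$;
\item $|\ca'|\ge\frac12(4q^h)^{-s}|\ca|$.
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:4}
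Our first theorem applies at every error fraction and every ratio $b$. It follows by using the peeling lemma $L$ times.

\begin{theorem}[List Size of Arbitrary Sum-Rank Metric Codes]\label{th:1}
Let $\rho\in(0,1)$ and $b\in(0,1]$, and define
\[
\tau:=\frac{\rho(1-b\gamma)}{1-b\rho\gamma}\in[\rho^2,\rho].
\]
\begin{enumerate}
\item For every fixed $L\ge1$, every $(\rho,L)$-list-decodable code $\cc\subseteq\cm^\ell$ has rate at most $R^*(1-\tau^L)+o(1)$.
\item Let $\epsilon\in(0,R^*)$. For sufficiently large $\eta$ and $\ell$, every $(\rho,L)$-list-decodable code of rate at least $R^*-\epsilon$ satisfies
\[
L\ge\frac{\ln(R^*/\epsilon)}{\ln(1/\tau)}\ge\frac{\ln(R^*/\epsilon)}{2\ln(1/\rho)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The bounds on $\tau$ follow from $\rho\le1-b\gamma\le1-b\rho\gamma\le1$. Let $w$ be as in Lemma \ref{lem:4}. Since $w/\eta\to\rho+R^*=1-b\rho\gamma$, we have $1-a/w\to\tau>0$. We may thus assume $w>a$. Define
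\[
\ell_0:=\ell,\qquad\ell_{j+1}:=\lfloor(1-a/w)\ell_j\rfloor.
\]
We show that every $(\rho,L)$-list-decodable code satisfies
\begin{equation}\label{eq:finite}
|\cc|<2^L(4q^h)^{\ell-\ell_L}.
\end{equation}

Suppose that \eqref{eq:finite} fails. We construct a received word $\bm Y$ and sets $\cc=\ca_0\supseteq\ca_1\supseteq\cdots\supseteq\ca_L$. After $j$ steps, the first $\ell-\ell_j$ blocks of $\bm Y$ are fixed, every member of $\ca_j$ has agreement at least $a(\ell-\ell_j)$ with them, and
\[
|\ca_j|\ge2^{L-j}(4q^h)^{\ell_j-\ell_L}.
\]
This holds for $j=0$. Let $j<L$ and put $s:=\ell_j-\ell_{j+1}$. Then $|\ca_j|\ge2q^{hs}$, so Lemma \ref{lem:4} applies to the restrictions of the members of $\ca_j$ to the next $s$ blocks. It provides these $s$ blocks of $\bm Y$, a codeword $\bm C_j\in\ca_j$, and a set $\ca_{j+1}\subseteq\ca_j\setminus\{\bm C_j\}$ with the required properties. Moreover, $ws\ge a\ell_j$. Hence, however $\bm Y$ is continued,
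\[
\agr(\bm C_j,\bm Y)\ge a(\ell-\ell_j)+ws\ge a\ell\ge\gamma n.
\]
Finally, $\ca_L$ contains a codeword $\bm C_L$. Copying its last $\ell_L$ blocks into $\bm Y$ gives it agreement at least $a\ell$ as well. The codewords $\bm C_0,\ldots,\bm C_L$ are distinct, which contradicts list-decodability. This proves \eqref{eq:finite}.

Part 1 follows because $\ell_L/\ell\to\tau^L$ and $\log_q(4q^h)/(m\eta)\to R^*$. For part 2, consider the finitely many positive integers $L<\ln(R^*/\epsilon)/\ln(1/\tau)$. Each satisfies $R^*(1-\tau^L)<R^*-\epsilon$, so part 1 excludes all of them for sufficiently large $\eta$ and $\ell$.
\end{proof}

The proof above gains one codeword per stage. For $\rho>1/2$, the free columns of Corollary \ref{cor:1} can serve many codewords per stage. We first use them to bring a large set of codewords almost to the required agreement. We then give each of several of these codewords a few blocks of its own. This strategy never looks at future blocks, so it also applies to feedback codes.

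\begin{theorem}[Sharpened Bound for $\rho>1/2$]\label{th:2}
Let $\rho\in(1/2,1)$, $b\in(0,1]$ and $\epsilon\in(0,R^*)$. Define
\[
\nu:=\frac{2\rho-1}{4\rho},\qquad c_\rho:=\frac{\nu}{24\ln(1/\nu)}.
\]
For sufficiently large $\eta$ and $\ell$, every $(\rho,L)$-list-decodable feedback code of rate at least $R^*-\epsilon$ satisfies
\[
L\ge c_\rho(1-b\rho)\Phi.
\]
If $\epsilon\ge\sigma$, it also satisfies $L\ge\nu(1-b\rho)/(12\epsilon)$.
\end{theorem}

\begin{proof}
Put $\lambda:=1-b\rho$, so that $R^*=\gamma\lambda$. Note that $0<\nu<1/4$ and $1-\nu=\frac1{2\rho}+\nu$. Let $J\ge1$ be the number of integers $j\ge0$ with $\nu^jR^*>\epsilon$. We build $\bm Y$ block by block in stages $j=0,\ldots,J-1$. Stage $j$ begins when $\lfloor\nu^j\ell\rfloor$ blocks remain and ends when $\lfloor\nu^{j+1}\ell\rfloor$ remain. The blocks after the last stage are arbitrary. When we choose a block of $\bm Y$, the corresponding block of every message is already determined by our earlier choices.

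\textit{The pool.} We maintain a pool, which initially contains all messages. In each block we choose the first $r$ columns by a rule given below. We then complete the block by applying Corollary \ref{cor:1} to the pool, and discard the pool members whose agreement in this block is less than $a$. In each stage we also \textit{select} a bounded number of messages that were in the pool at the start of the stage. Those still in the pool at the end of the stage are removed from it, so no message is selected twice.

Each block shrinks the pool by a factor of at most $4q^h=q^{(R^*+o(1))m\eta}$. Write $\theta:=\nu^j$. By induction on $j<J$, the size of the pool at the start of stage $j$ is at least
\begin{equation}\label{eq:pool}
q^{(R^*\theta-\epsilon-o(1))mn}.
\end{equation}
Removing boundedly many messages does not affect this estimate, since $R^*\theta>\epsilon$. At that moment every pool member has collected agreement at least $\gamma(1-\theta)n$. A message selected in stage $j$ is therefore on the list of $\bm Y$ if it collects agreement $\gamma\theta n$ during the stage.

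\textit{The rule in stage $j$.} The stage has $(\frac1{2\rho}+\nu)\theta\ell+O(1)$ blocks. Define
\[
\zeta:=\frac{2\sigma\theta+\epsilon}{\rho\lambda},\qquad N:=\Big\lfloor\frac{\nu\theta}{\zeta}\Big\rfloor.
\]
If $N=0$, we select one pool member and copy its first $r$ columns throughout the stage. It collects agreement at least $(\theta/2-o(1))n$, which exceeds $\gamma\theta n$.

Now let $N\ge1$. Put $g:=2\rho(R^*+2\rho\sigma)$, and for $\epsilon'\in(\epsilon,R^*\theta)$ put $\xi:=(R^*\theta-\epsilon')/g$. Then $0<\xi<\theta/(2\rho)$ and
\[
\gamma\theta-2\rho\gamma\xi=\gamma\,\frac{2\rho\sigma\theta+\epsilon'}{R^*+2\rho\sigma}.
\]
At $\epsilon'=\epsilon$ the right-hand side is strictly smaller than $(2\sigma\theta+\epsilon)/\lambda=\rho\zeta$. We can thus fix $\epsilon'>\epsilon$ such that
\begin{equation}\label{eq:enough}
2\rho\gamma\xi+\rho\zeta>\gamma\theta.
\end{equation}

In the first $\lfloor\xi\ell\rfloor$ blocks of the stage we maintain a second set of messages, the \textit{leaders}. It starts as a copy of the pool and is then updated separately. Let $d:=\lfloor2\rho\gamma\eta\rfloor$, which is at most $r$ because $2\gamma<1$. In each of these blocks, apply Lemma \ref{lem:1} to $m\times r$ matrices and average. This gives a choice of the first $r$ columns for which a fraction at least
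\[
\tfrac14q^{-d(m-r+d)}=q^{-(g+o(1))m\eta}
\]
of the leaders differ from these columns by a matrix with a kernel of dimension $d$. We keep exactly those leaders. Their agreement in the block is at least $d$, however the block is completed.

By \eqref{eq:pool}, at least $q^{(\epsilon'-\epsilon-o(1))mn}\ge N$ leaders remain after these blocks. We select $N$ of them. Each receives $\lfloor\zeta\ell\rfloor$ further blocks, in which we copy its first $r$ columns. These blocks fit into the stage because $\xi+N\zeta<(\frac1{2\rho}+\nu)\theta$. In any unused blocks the first $r$ columns are arbitrary. Each selected message collects agreement at least $(2\rho\gamma\xi+\rho\zeta-o(1))n$, which suffices by \eqref{eq:enough}.

\textit{Counting.} Stage $j$ contributes $\max\{1,N\}\ge\nu\theta/(2\zeta)$ messages to the list. Since $\rho>1/2$,
\begin{equation}\label{eq:sum}
L\ge\sum_{j=0}^{J-1}\frac{\nu\lambda}{4(2\sigma+\epsilon\nu^{-j})}.
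\end{equation}
If $\epsilon\ge\sigma$, the term $j=0$ is at least $\nu\lambda/(12\epsilon)$. This proves both claims in this case, because $\Phi\le1/\epsilon$ and $c_\rho\le\nu/12$.

If $\epsilon<\sigma$, let $J'$ be the number of integers $j\ge0$ with $\nu^j\sigma>\epsilon$. Then $1\le J'\le J$, and each of the first $J'$ terms of \eqref{eq:sum} is at least $\nu\lambda/(12\sigma)$. Furthermore, $1+\sigma/\epsilon\le2\nu^{-J'}\le\nu^{-2J'}$. Hence $J'\ge\ln(1+\sigma/\epsilon)/(2\ln(1/\nu))$, and $L\ge c_\rho\lambda\Phi$ follows.
\end{proof}

We next show that the logarithm in Theorem \ref{th:2} cannot be replaced by any faster-growing function. The encoder works in phases and chooses a new code for each phase. The proof shows that a message can reach the list only by being unusually close to the received word in some phase, and that this happens to few messages per phase.

\begin{theorem}[Feedback Codes with Logarithmic List Size]\label{th:3}
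Let $\rho\in(0,1)$, $b\in(0,1]$ and $\epsilon\in(0,R^*)$. Define $J:=\max\{1,\lceil\log_2(\sigma/\epsilon)\rceil\}$. For sufficiently large $\eta$ and $\ell$, there is a $(\rho,L)$-list-decodable feedback code of rate at least $R^*-\epsilon$ with
\[
L\le\frac{6J}{\max\{\sigma,\epsilon\}}\le18\,\Phi.
\]
Its encoder consults the received blocks only $J-1$ times. If $J=1$, there is such a code without feedback.
\end{theorem}

\begin{proof}
Put $\alpha:=\max\{\sigma,\epsilon\}/6$ and $\delta:=\epsilon/(8J)$, and take $\lceil q^{(R^*-\epsilon+\delta/2)mn}\rceil$ messages. Divide the blocks into consecutive phases $1,\ldots,J$. Each phase $j<J$ takes half of the remaining blocks, rounded down, and phase $J$ takes the rest. Let phase $j$ have $\theta_j\ell$ blocks. Then $\theta_j\to2^{-j}$ for $j<J$, and $\theta_J\to2^{1-J}$. The choice of $J$ gives $\alpha2^{1-J}\le\epsilon/3$, so we may assume
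\begin{equation}\label{eq:last}
\alpha\theta_J\le\epsilon/2.
\end{equation}

Write the agreement of a message in phase $j$ as $x_j\theta_jn$, and put $\pi_j:=\theta_j\psi(x_j)$. After phase $j$, two messages belong to the same \textit{class} if they have the same values $x_1,\ldots,x_j$. There are at most $(n+1)^J$ classes. Write the size of the class of a message after phase $j$ as $q^{z_jmn}$. Classes only shrink, so
\[
R^*-\epsilon+\delta\ge z_0\ge z_1\ge\cdots\ge z_J\ge0.
\]
We call a message \textit{lucky} in phase $j$ if $\pi_j>z_{j-1}+\alpha\theta_j$.

\textit{The code for one phase.} Fix the blocks received before phase $j$. They determine the current classes. We claim that words in $\cm^{\theta_j\ell}$ can be assigned to the messages so that, for every word received in phase $j$:
\begin{enumerate}
\item[(a)] every message satisfies $z_j\le\max\{0,z_{j-1}-\pi_j\}+\delta$;
\item[(b)] at most $1/\alpha$ messages are lucky in phase $j$.
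\end{enumerate}
Assign the words independently and uniformly at random. Recall that a sum of independent indicator variables with mean $E$ reaches an integer $T\ge1$ with probability at most $E^T/T!\le(eE/T)^T$.

Fix a received word, a current class and a value of $x_j$. By Lemma \ref{lem:2}, the expected number of class members with this value is
\begin{equation}\label{eq:mean}
E\le q^{(z_{j-1}-\pi_j+o(1))mn}.
\end{equation}
For (a), take $T:=\lceil q^{(\max\{0,z_{j-1}-\pi_j\}+\delta)mn}\rceil$. Then $eE/T\le1/q$, so the count reaches $T$ with probability at most $q^{-T}$. Since $T\ge2^{\delta mn}$, a union bound over the at most $q^{mn}(n+1)^{J+1}$ choices shows that (a) fails with probability $o(1)$.

For (b), fix a received word and sum \eqref{eq:mean} over the classes and values that make a message lucky. The expected number of lucky messages is at most $q^{(-\alpha\theta_j+o(1))mn}$. Take $T:=\lfloor1/\alpha\rfloor+1$. A union bound over the $q^{\theta_jmn}$ received words shows that (b) fails with probability at most
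\[
q^{(\theta_j(1-\alpha T)+o(1))mn}=o(1).
\]
This proves the claim. We define the feedback code by fixing one such assignment for each phase and each possible sequence of earlier received blocks.

\textit{Every message on the list is lucky in some phase.} Fix $\bm Y$ and a message that is never lucky. Let $t$ be the first phase with $\pi_t>z_{t-1}$, and let $t:=J$ if there is none. For $j<t$, property (a) gives $\pi_j\le z_{j-1}-z_j+\delta$. Since also $\pi_t\le z_{t-1}+\alpha\theta_t$, we obtain
\begin{equation}\label{eq:early}
\sum_{j\le t}\pi_j\le R^*-\epsilon+\alpha\theta_t+t\delta.
\end{equation}
If $t<J$, then (a) gives $z_t\le\delta$, and therefore
\begin{equation}\label{eq:late}
\pi_j\le\alpha\theta_j+\delta\qquad\text{for all }j>t.
\end{equation}

Put $\Lambda:=1-b+2b\gamma>0$, so that $\Lambda\gamma=R^*+\sigma$. For all $x\in[0,1]$,
\begin{align*}
\psi(x)+\sigma-\Lambda x&=b(x-\gamma)^2\ge0,\\
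2\psi(x)+\sigma/2-\Lambda x&=(1-b)x+2b(x-\gamma/2)^2\ge0.
\end{align*}
We use the first inequality for $j\le t$ and the second for $j>t$. With $\omega:=\sum_{j>t}\theta_j$, the bounds \eqref{eq:early} and \eqref{eq:late} yield
\[
\Lambda\sum_{j=1}^J\theta_jx_j\le R^*+\sigma-\epsilon+2J\delta+\big[\alpha\theta_t-(\sigma/2-2\alpha)\omega\big].
\]
If $t=J$, then $\omega=0$, and the bracket is at most $\epsilon/2$ by \eqref{eq:last}. If $t<J$, then $J\ge2$, so $\alpha=\sigma/6$ and the bracket equals $\sigma(\theta_t-\omega)/6$. This is at most $0$, because phase $t$ takes at most half of the remaining blocks. Since $2J\delta=\epsilon/4$, both cases give $\sum_j\theta_jx_j<\gamma$. Thus the message is not on the list of $\bm Y$.

By (b), every list has size at most $J/\alpha$. If $\epsilon\ge\sigma$, this equals $6/\epsilon\le12\Phi$, since $\ln(1+y)\ge y/2$ on $[0,1]$. If $\epsilon<\sigma$, then $J\le2\log_2(1+\sigma/\epsilon)$, and so $J/\alpha\le18\Phi$.

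Finally, let $J=1$. No feedback is used, and each word is assigned to at most $1/\alpha$ messages. The set of assigned words is then a code of rate at least $R^*-\epsilon+\delta/2-o(1)\ge R^*-\epsilon$.
\end{proof}

Together, Theorems \ref{th:2} and \ref{th:3} determine the optimal list size up to absolute constants in the following cases.

\begin{cor}[Optimal List Sizes]\label{cor:2}
Let $\rho\in[2/3,1)$, $b\in(0,1/2]$ and $\epsilon\in(0,R^*)$, and let $\eta$ and $\ell$ be sufficiently large. Let $L_{\mathrm{opt}}$ be the smallest list size of a code of rate at least $R^*-\epsilon$ at error fraction $\rho$. Let $L_{\mathrm{fb}}$ be the same quantity for feedback codes. Then:
\begin{enumerate}
\item $\Phi/800\le L_{\mathrm{fb}}\le18\,\Phi$.
\item If $\epsilon\ge\sigma$, then $1/(192\epsilon)\le L_{\mathrm{fb}}\le L_{\mathrm{opt}}\le6/\epsilon$.
\end{enumerate}
\end{cor}

\begin{proof}
In Theorem \ref{th:2} we have $\nu\ge1/8$, $c_\rho\ge1/(192\ln8)\ge1/400$ and $1-b\rho\ge1/2$. The upper bounds are those of Theorem \ref{th:3}.
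\end{proof}

If constants may depend on $\rho$ and $b$, the same two theorems show that the optimal list size with feedback is $\Theta(\log(1/\epsilon))$ as $\epsilon\to0$, for all $\rho>1/2$ and $b\le1$.

\section{Conclusions and Outlook}\label{sec:5}
We have bounded how far the list size $O(1/\epsilon)$ of random sum-rank metric codes with many large blocks can be improved. At no error fraction can a code do better than order $\log(1/\epsilon)$. For $\rho\ge2/3$ and $b\le1/2$, at most a constant factor can be gained while $\epsilon\ge b(1-\rho)^2$. For the same $\rho$ and $b$, the optimal list size with feedback has order $\Phi$ at every gap.

The main remaining question concerns codes without feedback as $\epsilon\to0$. Their optimal list size lies between orders $\log(1/\epsilon)$ and $1/\epsilon$. By Theorem \ref{th:3}, a lower bound of higher order must use the absence of feedback. We also leave open the optimal list size with feedback for $\rho\le1/2$, and whether the factor $1-b\rho$ in Theorem \ref{th:2} can be removed for nearly square blocks.

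\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:1}]
Let $K_q:=\prod_{i\ge1}(1-q^{-i})$, so that $K_q>1/4$. The number of $d$-dimensional subspaces of $\F^{\eta'}$ lies between $q^{d(\eta'-d)}$ and $4q^{d(\eta'-d)}$ \cite{KK08}. The matrix $X$ vanishes on a fixed such subspace with probability $q^{-m'd}$. Independently, it is injective on a fixed complement with probability $\prod_{i=0}^{\eta'-d-1}(1-q^{i-m'})\in[K_q,1]$. Summing over the possible kernels gives both bounds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:2}]
There are at most $(\eta+1)^s$ tuples $(d_1,\ldots,d_s)$ of block agreements with sum $x\eta s$. We have $d_i(m-\eta+d_i)=m\eta\,\psi(d_i/\eta)$. By Lemma \ref{lem:1}, each tuple occurs with probability at most $4^sq^{-m\eta\sum_i\psi(d_i/\eta)}$. Since $\psi$ is convex, $\sum_i\psi(d_i/\eta)\ge s\psi(x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:3}]
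Note that $k\le h/m\le a\le m-r$. If $\rk D>r$, then $\dim\ker D<k$ and the right-hand side is zero. So let $\rk D=r-u$ with $0\le u\le r$. Then $\dim\ker D=k+u$, and
\[
\pr[\cu\subseteq\ker D]=\prod_{i=0}^{k-1}\frac{q^{k+u}-q^i}{q^{k+r}-q^i}\le q^{-k(r-u)}.
\]
It therefore suffices to prove
\begin{equation}\label{eq:goal}
\pr[\rk(D\mid Z)\le r]\ge\tfrac14\,q^{k(m-r+u)-h}.
\end{equation}
If $u\ge a-k$, the left-hand side equals $1$, and \eqref{eq:goal} holds because $k(m-r+u)\le km\le h$.

Let $u<a-k$. Reducing the columns of $Z$ modulo the column space of $D$ gives a uniformly random $(m-r+u)\times(a-k)$ matrix $\bar Z$, and $\rk(D\mid Z)=r-u+\rk\bar Z$. By Lemma \ref{lem:1} with $d=a-k-u$,
\[
\pr[\rk\bar Z=u]\ge\tfrac14\,q^{-(a-k-u)(m-r)}=\tfrac14\,q^{(k+u)(m-r)-h}.
\]
Since $u(m-r)\ge uk$, this implies \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:1}]
Choose the last $a$ columns of $Y$ uniformly at random. For each $\mu$, Lemma \ref{lem:3} with $k=0$ gives $\pr[\rk(X_\mu-Y)\le r]\ge1/(4q^h)$. The claim follows by averaging.
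\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:4}]
If $s=0$, take any $\mu$ and $\ca':=\ca\setminus\{\mu\}$. Let $s\ge1$ and $k:=\lfloor h/m\rfloor$, so that $w=r+k$. Choose $\mu\in\ca$ uniformly at random. In each block, copy the first $w$ columns of $\bm X_\mu$ into $\bm Y$, and choose the other columns independently and uniformly at random. Property 1 then always holds. Let $\ca'$ be the set of all $\mu'\ne\mu$ that have agreement at least $a$ with $\bm Y$ in every block. Property 2 holds by definition.

Write $D_i^{\mu,\mu'}$ for the first $w$ columns of the $i$-th block of $\bm X_{\mu'}-\bm X_\mu$. Let $\cu_1,\ldots,\cu_s$ be independent uniformly random $k$-dimensional subspaces of $\F^w$, also independent of $\mu$. Write $\mu\sim\mu'$ if $\cu_i\subseteq\ker D_i^{\mu,\mu'}$ for all $i$. For fixed $\mu\ne\mu'$, Lemma \ref{lem:3} and the independence of the blocks give
\begin{equation}\label{eq:compare}
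\pr[\mu'\in\ca'\mid\mu]\ge4^{-s}q^{(mk-h)s}\,\pr[\mu\sim\mu'\mid\mu].
\end{equation}

For fixed subspaces, $\sim$ is an equivalence relation on $\ca$. It has at most $q^{mks}$ classes, because a class is determined by $s$ linear maps $\cu_i\to\F^m$. By the Cauchy--Schwarz inequality, the class of a uniformly random $\mu$ has expected size at least $|\ca|q^{-mks}$. This number is at least $2$, since $mk\le h$. The expected number of $\mu'\ne\mu$ with $\mu\sim\mu'$ is thus at least $\frac12|\ca|q^{-mks}$. Summing \eqref{eq:compare} over $\mu'\ne\mu$ and averaging over $\mu$ gives
\[
\mathbb{E}|\ca'|\ge\tfrac12(4q^h)^{-s}|\ca|.
\]
Hence some outcome satisfies property 3.
\end{proof}

\end{document}
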